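\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\intercal}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{An elementary convergence proof for the\\
generalized neural tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

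\begin{document}
\maketitle

\begin{abstract}
Surrogate gradient learning (SGL) trains a neural network by backpropagation,
with the derivative of the activation function exchanged for another function.
Eilers, Memmesheimer and Goedeke describe SGL in wide networks by an asymmetric
version of the neural tangent kernel (NTK). Their main result is that this
kernel has a deterministic limit at initialization and, at width $n$, stays
within $O(n^{-1/2})$ of that limit throughout training.

We give a short proof of both statements from one matrix recursion. At
initialization, each kernel entry is a Gaussian quadratic form, and H\"older's
inequality carries its error from one layer to the next. This works when the
widths grow at arbitrary rates. During training, a fourth-moment bound controls
the kernel on every ball of fixed radius, with no logarithmic loss. We use no
central limit theorem, no tensor programs, and no Lipschitz or Hessian bound
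for the Jacobian. Apart from elementary analysis and probability, the only
ingredient is the standard bound on the norm of a Gaussian matrix.
\end{abstract}

\section{Introduction}

Binary and spiking neural networks have step-like activation functions, whose
derivatives give backpropagation nothing to work with. In practice, one keeps
the forward pass and inserts a surrogate derivative into the backward pass
\cite{bengio,neftci}. The resulting method, surrogate gradient learning (SGL),
need not follow the gradient of any loss.

For ordinary gradient descent, wide networks are described by the neural
tangent kernel (NTK) \cite{jacot}. Eilers, Memmesheimer and Goedeke
\cite{eilers} extended this description to SGL. Their generalized NTK is a
product of two different quasi-Jacobian matrices. Their main result has two
parts: convergence of this kernel at initialization (Theorem~2.4, restated as
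Theorem~E.4), and a bound of order $n^{-1/2}$ on its distance from the limit
during training (Theorem~2.5, restated as Theorem~E.5).

Their proof of the first part goes through a joint Gaussian process limit, limit
theorems in Hilbert spaces, and a diagonal argument in the Prokhorov metric. It
yields convergence along some unspecified sequence of widths. The second part
concerns proportional widths, so convergence at initialization has to be assumed
there. Its proof relies on a Lipschitz bound for the quasi-Jacobian, for which
the reader is referred to \cite{lee}. The purpose of this paper is to replace
both arguments by direct moment estimates.

\subsection{Contribution}

We prove both parts in full, as follows.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:init} gives convergence at initialization for all
functions allowed in \cite{eilers}, including discontinuous and unbounded ones.
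The proof is an induction on one scalar error per layer. It applies to every
sequence of diverging widths, and for Lipschitz functions the same lines give
the rate $n^{-1/2}$.
\item Lemma~\ref{lem:ball} shows that the kernel varies by $O(n^{-1/2})$ on
balls of fixed radius. We estimate the kernel itself and not its two factors.
The corresponding bound for the factors is false
(Remark~\ref{rem:jacobian}).
\item Theorem~\ref{thm:train} is the training theorem of \cite{eilers}, without
the assumption of convergence at initialization. The argument in \cite{eilers}
ends with a bound on the distance to the \emph{initial} kernel. We obtain the
stated bound on the distance to the \emph{limiting} kernel.
\end{itemize}
Section~\ref{sec:results} contains the statements and the ideas. The complete
proofs are in Appendices~\ref{app:init} and~\ref{app:train}.

\subsection{Related work}

\paragraph{The neural tangent kernel at initialization.}
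The layerwise recursion that we use is due to Jacot et al.\ \cite{jacot}, who
take the widths to infinity one after another. Its asymmetric form is from
\cite{eilers}. The standard proofs for simultaneous limits follow the backward
pass and handle its dependence on the forward pass by Gaussian conditioning,
that is, by conditioning a weight matrix on its products with earlier vectors.
This is done by Arora et al.\ \cite{arora} for ReLU networks and by Yang
\cite{yang} for general architectures, through the master theorem for tensor
programs. Quantitative limits of tensor programs are the subject of
\cite{agazzi} and, for backward passes, of \cite{backward}. We claim no priority
for the simultaneous limit or the rate at initialization; our contribution there
is the proof.

Closest to our argument is Chapter~8 of Roberts, Yaida and Hanin
\cite{roberts}, where the forward recursion is used at finite width to compute
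the fluctuations of the NTK perturbatively. We replace their coupled recursions
by one inequality, which needs no smoothness. Our treatment of the forward
covariances in Lemma~\ref{lem:avg} is the usual one; see
\cite{daniely,hanin,basteri}.

\paragraph{The neural tangent kernel during training.}
The exit-time argument that turns local stability of the kernel into a bound for
all times is standard \cite{du,lee}. We use the version for asymmetric kernels
from \cite{eilers}. Liu, Zhu and Belkin \cite{liu} prove stability on balls by
bounding the Hessian in terms of $\ell^\infty$-norms of backpropagated vectors.
This costs logarithmic factors; see \cite{plenk} for a recent formulation.
Du et al.\ \cite{du} use the $\ell^4$-norm of the output weights to control the
contribution of the last hidden layer. Lemma~\ref{lem:ball} builds on these two
ideas and treats all layers at once.

\paragraph{Surrogate gradient learning.}
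We refer to \cite{neftci} for a survey of SGL. Kernel descriptions of other
modifications of backpropagation are given in \cite{song,bordelon}.

\section{Theoretical results}
\label{sec:results}

\subsection{Notation and NTK parametrization}

Fix a depth $L\ge2$, input and output dimensions $n_0,n_L$, and constants
$\sigma_w>0$, $\sigma_b\ge0$. (For $L=1$ the kernel below equals its limit for
all parameter values.) The vector $\theta$ collects the weights
$W^{(l)}\in\R^{n_l\times n_{l-1}}$ and biases $b^{(l)}\in\R^{n_l}$,
$1\le l\le L$. Its initial value $\theta_0$ has independent $\Normal(0,1)$
entries. With $V^{(l)}\coloneqq\sigma_wW^{(l)}/\sqrt{n_{l-1}}$, the network with
input $x$ and activation function $\sigma$ is
\[
h^{(1)}=V^{(1)}x+\sigma_bb^{(1)},\qquad
h^{(l+1)}=V^{(l+1)}\sigma(h^{(l)})+\sigma_bb^{(l+1)},\qquad
f(x;\theta)=h^{(L)}.
\]

\paragraph{Notation.}
We write $\|\cdot\|_s$ for the $\ell^s$-norm of a vector, and $\|\cdot\|$ and
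$\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. A function
$\phi\colon\R\to\R$ is \emph{admissible} if it has finitely many discontinuities
and $|\phi(u)|\le C(1+|u|)$ for some $C$.

\subsection{The infinite-width limit}

All limits are taken along an arbitrary fixed sequence of hidden widths with
\[
n\coloneqq\min(n_1,\dots,n_{L-1})\to\infty .
\]
In the terminology of \cite{eilers}, such limits hold strongly, and hence also
weakly. We call the widths \emph{comparable} if $n_l=O(n)$ for all $l$. This
covers the proportional limit of \cite{eilers}, whose width parameter agrees
with our $n$ up to constant factors. As usual, $X=\OP(a_n)$ means that $X/a_n$
is bounded in probability. Constants may depend on the depth, the functions and
the data, but not on the hidden widths.

\subsection{The generalized neural tangent kernel at initialization}

The preactivation $h^{(l)}$ is linear in $(W^{(l)},b^{(l)})$. Let $B^{(l)}$ be
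its Jacobian with respect to these parameters.

\begin{definition}[Quasi-Jacobian and generalized NTK, after \cite{eilers}]
Given a surrogate derivative $\tilde\sigma\colon\R\to\R$, put
$D^{(l)}\coloneqq\diag\tilde\sigma(h^{(l)})$ and define the quasi-Jacobians as
the block matrices
\[
J^{(1)}\coloneqq B^{(1)},\qquad
J^{(l+1)}\coloneqq\bigl(V^{(l+1)}D^{(l)}J^{(l)}\;\big|\;B^{(l+1)}\bigr).
\]
Take two triples $(x_p,\sigma_p,\tilde\sigma_p)$, $p\in\{1,2\}$, with the same
parameters $\theta$, and mark the associated objects with the subscript $p$. The
empirical generalized NTK is
$\hat I^{(l)}\coloneqq J_1^{(l)}J_2^{(l)\T}\in\R^{n_l\times n_l}$.
\end{definition}

For $\tilde\sigma=\dot\sigma$, the chain rule shows that $J^{(L)}$ is the
Jacobian of $f$. Define $2\times2$ matrices $\hat\Sigma^{(l)}$ by
\[
\hat\Sigma^{(1)}_{pq}=\frac{\sigma_w^2}{n_0}\langle x_p,x_q\rangle+\sigma_b^2,
\qquad
\hat\Sigma^{(l+1)}_{pq}=\frac{\sigma_w^2}{n_l}
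\bigl\langle\sigma_p(h_p^{(l)}),\sigma_q(h_q^{(l)})\bigr\rangle+\sigma_b^2 .
\]
Then $B_1^{(l)}B_2^{(l)\T}=\hat\Sigma^{(l)}_{12}\,\Id$. For every $\theta$ we
therefore have
\begin{equation}
\label{eq:rec}
\hat I^{(1)}=\hat\Sigma^{(1)}_{12}\,\Id,\qquad
\hat I^{(l+1)}=\hat\Sigma^{(l+1)}_{12}\,\Id
+V^{(l+1)}D_1^{(l)}\hat I^{(l)}D_2^{(l)}V^{(l+1)\T}.
\end{equation}
The analytic generalized NTK is the number $I^{(l)}=I^{(l)}(x_1,x_2)$ determined
by $\Sigma^{(1)}=\hat\Sigma^{(1)}$, $I^{(1)}=\Sigma^{(1)}_{12}$ and
\begin{equation}
\label{eq:limit}
\begin{aligned}
\Sigma^{(l+1)}_{pq}&=\sigma_w^2\,\E[\sigma_p(Z_p)\sigma_q(Z_q)]+\sigma_b^2,\\
I^{(l+1)}&=\Sigma^{(l+1)}_{12}
+I^{(l)}\sigma_w^2\,\E[\tilde\sigma_1(Z_1)\tilde\sigma_2(Z_2)],
\end{aligned}
\qquad (Z_1,Z_2)\sim\Normal(0,\Sigma^{(l)}).
\end{equation}

\begin{theorem}[Strengthened version of Theorem 2.4 of \cite{eilers}]
\label{thm:init}
Let $x_1,x_2\in\R^{n_0}$ and $1\le i,j\le n_L$.
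\begin{enumerate}[label=(\roman*)]
\item If $\sigma_1,\sigma_2,\tilde\sigma_1,\tilde\sigma_2$ are admissible, then
$\hat I^{(L)}_{ij}(\theta_0)\to\delta_{ij}I^{(L)}$ in probability as
$n\to\infty$.
\item If they are Lipschitz, then
$\hat I^{(L)}_{ij}(\theta_0)-\delta_{ij}I^{(L)}=\OP(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The idea is as follows. Given the first $l$ layers, an entry of the last term in
\eqref{eq:rec} is a Gaussian quadratic form with matrix
$A=D_1^{(l)}\hat I^{(l)}D_2^{(l)}$. Its mean is determined by $\tr A/n_l$, and
its fluctuation is at most of order $\|A\|_F/n_l$. Both are averages over
entries of $A$. To replace $\hat I^{(l)}$ by $I^{(l)}\Id$ in them, we thus need
only that each entry of the error has small moments, and this is the induction
hypothesis. The error depends on $D_1^{(l)}$ and $D_2^{(l)}$, but H\"older's
inequality does not require independence.

\subsection{Application to surrogate gradient learning}

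Let $\X=(x_1,\dots,x_d)$ be training inputs with targets $\Y\in\R^{dn_L}$, and
let $g(\theta)\coloneqq f(\X;\theta)-\Y$ be the residual. Stack the Jacobians of
$f$ at these inputs into a matrix $J(\theta)$, and the quasi-Jacobians with
surrogate derivative $\tilde\sigma$ into $\tilde J(\theta)$. SGL with loss
$\frac12\|g\|_2^2$ and learning rate $\eta>0$ is the flow
\begin{equation}
\label{eq:flow}
\frac{\mathrm d}{\mathrm dt}\theta_t=-\eta\,\tilde J(\theta_t)^\T g(\theta_t),
\qquad\text{so that}\qquad
\frac{\mathrm d}{\mathrm dt}g(\theta_t)
=-\eta\,\hat I(\X,\X;\theta_t)\,g(\theta_t),
\end{equation}
where $\hat I(\X,\X;\theta)\coloneqq J(\theta)\tilde J(\theta)^\T$. The blocks of
this matrix are the kernels $\hat I^{(L)}$ at pairs of training inputs, for
$\sigma_1=\sigma_2=\sigma$, $\tilde\sigma_1=\dot\sigma$ and
$\tilde\sigma_2=\tilde\sigma$. Let $I(\X,\X)\in\R^{d\times d}$ be the matrix of
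the corresponding limits $I^{(L)}$.

\begin{theorem}[Theorem 2.5 of \cite{eilers}, with one assumption removed]
\label{thm:train}
Let $\sigma$ be differentiable, let $\dot\sigma$ and $\tilde\sigma$ be bounded
and Lipschitz, and let the widths be comparable. Suppose that
$\frac12(I(\X,\X)+I(\X,\X)^\T)$ has smallest eigenvalue $\lmin>0$. For each
$\delta>0$ there are $R>0$, $K>1$ and $N$ such that, for $n\ge N$ and with
probability at least $1-\delta$, the flow \eqref{eq:flow} exists for all
$t\ge0$ and
\[
\sup_{t\ge0}\bigl\|\hat I(\X,\X;\theta_t)-I(\X,\X)\otimes\Id_{n_L}\bigr\|_F
\le\frac{6K^3R}{\lmin}\,n^{-1/2}.
\]
\end{theorem}

The difficulty is that a bounded change of $\theta$ can change the diagonal
matrices $D_p^{(l)}$ by order one. However, the change is also bounded in
Frobenius norm. When \eqref{eq:rec} is multiplied out, these changes appear
between two vectors that are conditionally Gaussian, because they are linear in
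the output weights. Each vector has $\ell^4$-norm $\OP(n^{-1/4})$, and the
product of the two norms gives the rate.

\section{Conclusion}

Both convergence theorems for the generalized NTK follow from the recursion
\eqref{eq:rec} and Gaussian moment bounds. Each weight matrix is only ever
integrated out given the layers below it, of which it is independent. Choosing
$\tilde\sigma=\dot\sigma$ gives proofs for the classical NTK.

We have not tracked how the constants depend on the depth or on the data. As in
\cite{eilers}, the training theorem requires a differentiable activation
function, so it does not cover SGL with the sign function itself.

\begin{thebibliography}{99}
\small

\bibitem{agazzi}
A.~Agazzi, E.~Mosig Garc\'ia, and D.~Trevisan.
Quantitative Gaussian-process limits of tensor programs.
arXiv:2607.06290, 2026.

\bibitem{arora}
S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang.
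On exact computation with an infinitely wide neural net.
\emph{NeurIPS}, 2019.

\bibitem{basteri}
A.~Basteri and D.~Trevisan.
Quantitative Gaussian approximation of randomly initialized deep neural networks.
\emph{Machine Learning}, 113(9), 2024.

\bibitem{bengio}
Y.~Bengio, N.~L\'eonard, and A.~Courville.
Estimating or propagating gradients through stochastic neurons for conditional
computation. arXiv:1308.3432, 2013.

\bibitem{bordelon}
B.~Bordelon and C.~Pehlevan.
The influence of learning rule on representation dynamics in wide neural networks.
\emph{ICLR}, 2023.

\bibitem{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer.
Toward deeper understanding of neural networks: The power of initialization and
a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem{du}
S.~S. Du, J.~D. Lee, H.~Li, L.~Wang, and X.~Zhai.
Gradient descent finds global minima of deep neural networks.
\emph{ICML}, 2019.

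\bibitem{eilers}
L.~Eilers, R.-M. Memmesheimer, and S.~Goedeke.
A generalized neural tangent kernel for surrogate gradient learning.
\emph{NeurIPS}, 2024. arXiv:2405.15539.

\bibitem{hanin}
B.~Hanin.
Random fully connected neural networks as perturbatively solvable hierarchies.
arXiv:2204.01058, 2022.

\bibitem{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
\emph{NeurIPS}, 2018.

\bibitem{lee}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and
J.~Pennington.
Wide neural networks of any depth evolve as linear models under gradient descent.
\emph{NeurIPS}, 2019.

\bibitem{liu}
C.~Liu, L.~Zhu, and M.~Belkin.
On the linearity of large non-linear models: when and why the tangent kernel is
constant. \emph{NeurIPS}, 2020.

\bibitem{neftci}
E.~O. Neftci, H.~Mostafa, and F.~Zenke.
Surrogate gradient learning in spiking neural networks.
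\emph{IEEE Signal Processing Magazine}, 36(6):51--63, 2019.

\bibitem{plenk}
J.~Plenk, S.~Calvo-Ordo\~nez, \'A.~Cartea, Y.~Gal, M.~van der Wilk, and K.~Ciosek.
The neural tangent kernel for classification. arXiv:2605.17606, 2026.

\bibitem{price}
R.~Price.
A useful theorem for nonlinear devices having Gaussian inputs.
\emph{IRE Transactions on Information Theory}, 4(2):69--72, 1958.

\bibitem{backward}
\emph{Quantitative limits of tensor programs for backward passes and gradient
descent}. Preprint, arXiv:2612.37191, 2026.

\bibitem{roberts}
D.~A. Roberts, S.~Yaida, and B.~Hanin.
\emph{The Principles of Deep Learning Theory}.
Cambridge University Press, 2022. arXiv:2106.10165.

\bibitem{song}
G.~Song, R.~Xu, and J.~Lafferty.
Convergence and alignment of gradient descent with random backpropagation weights.
arXiv:2106.06044, 2021.

\bibitem{vershynin}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
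In \emph{Compressed Sensing: Theory and Applications}.
Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem{yang}
G.~Yang.
Tensor programs II: Neural tangent kernel for any architecture.
arXiv:2006.14548, 2020.

\end{thebibliography}

\appendix

\section{Convergence at initialization}
\label{app:init}

In this section $\theta=\theta_0$. We prove both parts of
Theorem~\ref{thm:init} together. Call a random quantity \emph{negligible} if it
tends to zero in probability (for part (i)), or if it is $\OP(n^{-1/2})$ (for
part (ii)). In both cases $n_l^{-1/2}$ is negligible for $1\le l<L$, and
negligibility is preserved under addition and under multiplication by $\OP(1)$
factors.

Let $\F_l$ be the $\sigma$-algebra generated by the initial parameters of layers
$1,\dots,l$, with $\F_0$ trivial, and put
$\|X\|_{s|l}\coloneqq\E[|X|^s\mid\F_l]^{1/s}$ for $s\ge1$. The conditional Markov
inequality gives
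\begin{equation}
\label{eq:markov}
\Prob\bigl(|X|>t\,\|X\|_{s|l}\bigr)\le1/t\qquad(t>0).
\end{equation}
Hence $X$ is negligible, or is $\OP(a_n)$, whenever $\|X\|_{s|l}$ is.

\subsection{Averages over one layer}

For admissible $\phi,\psi$, indices $p,q\in\{1,2\}$ and a $2\times2$ covariance
matrix $Q$, write
\[
\Phi(Q)\coloneqq\E[\phi(Z_p)\psi(Z_q)],\qquad (Z_1,Z_2)\sim\Normal(0,Q).
\]
The first lemma records the regularity of $\Phi$. Singular matrices are allowed.

\begin{lemma}
\label{lem:phi}
Let $Q\to\Sigma$ through covariance matrices such that $Q_{aa}=0$ whenever
$\Sigma_{aa}=0$. Then $\Phi(Q)\to\Phi(\Sigma)$. If $\phi$ and $\psi$ are
Lipschitz, then $\Phi(Q)-\Phi(\Sigma)=O(\|Q-\Sigma\|)$.
\end{lemma}

\begin{proof}
Passing to the covariance matrix of $(Z_p,Z_q)$, we may assume $(p,q)=(1,2)$.
Put $s_a=\sqrt{Q_{aa}}$ and $\rho=Q_{12}/(s_1s_2)$, with $\rho=0$ if $s_1s_2=0$.
Near $\Sigma$, each of $s_1,s_2,\rho$ is identically zero or a smooth function of
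$Q$. For independent standard Gaussians $\xi_1,\xi_2$,
\[
\Phi(Q)=\E[\phi(s_1U_1)\psi(s_2U_2)],\qquad
U_1=\xi_1,\quad U_2=\rho\,\xi_1+\sqrt{1-\rho^2}\,\xi_2 .
\]
Each $s_aU_a$ is identically zero or converges pointwise to a nondegenerate
Gaussian variable, which almost surely avoids the discontinuities. Dominated
convergence gives the first claim.

If $\phi,\psi$ are Lipschitz, the same formula shows that $\Phi$ is locally
Lipschitz in $(s_1,s_2)$, uniformly in $\rho$. For $|\rho|<1$, the density
$\gamma$ of $(U_1,U_2)$ satisfies
$\partial_\rho\gamma=\partial_{u_1}\partial_{u_2}\gamma$. Integrating by parts
once in each variable, as in \cite{price}, gives
$|\partial_\rho\Phi|\le s_1s_2\Lip(\phi)\Lip(\psi)$. By continuity, this is a
Lipschitz constant in $\rho$ on all of $[-1,1]$.
\end{proof}

From now on, let $\phi,\psi\in\{\sigma_1,\sigma_2,\tilde\sigma_1,\tilde\sigma_2\}$.
Given $\F_{l-1}$, the pairs $(h^{(l)}_{1,k},h^{(l)}_{2,k})$, $1\le k\le n_l$, are
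independent with law $\Normal(0,\hat\Sigma^{(l)})$. Since
$|\phi(u)\psi(v)|\le C(1+u^2+v^2)$, we have for all $k,k'$
\begin{equation}
\label{eq:kappa}
\bigl\|\phi(h^{(l)}_{p,k})\,\psi(h^{(l)}_{q,k'})\bigr\|_{4|l-1}
\le\kappa_l\coloneqq C'\bigl(1+\tr\hat\Sigma^{(l)}\bigr).
\end{equation}

\begin{lemma}
\label{lem:avg}
For $1\le l\le L$, the difference $\hat\Sigma^{(l)}-\Sigma^{(l)}$ is negligible,
and so $\kappa_l=\OP(1)$. For $1\le l<L$, the following is also negligible:
\begin{equation}
\label{eq:avg}
\frac1{n_l}\sum_{k=1}^{n_l}\phi(h^{(l)}_{p,k})\,\psi(h^{(l)}_{q,k})
-\Phi(\Sigma^{(l)}).
\end{equation}
\end{lemma}

\begin{proof}
We first check the condition of Lemma~\ref{lem:phi}. Suppose that
$\Sigma^{(l)}_{pp}=0$. Unless $\sigma_p$ vanishes almost everywhere, a positive
variance stays positive in \eqref{eq:limit}, and so $\Sigma^{(m)}_{pp}=0$ for all
$m\le l$. In either case, $\sigma_p(Z)$ is almost surely constant for
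$Z\sim\Normal(0,\Sigma^{(m)}_{pp})$ and $m<l$. Induction on $m$ then gives
$\hat\Sigma^{(m)}_{pp}=\Sigma^{(m)}_{pp}$ almost surely for $m\le l$. In
particular, $\hat\Sigma^{(l)}_{pp}=0$ almost surely.

Now let $l<L$ and suppose that $\hat\Sigma^{(l)}-\Sigma^{(l)}$ is negligible, as
it is for $l=1$. Given $\F_{l-1}$, the average in \eqref{eq:avg} has mean
$\Phi(\hat\Sigma^{(l)})$ and standard deviation at most $\kappa_l/\sqrt{n_l}$.
By \eqref{eq:markov} and Lemma~\ref{lem:phi}, the quantity \eqref{eq:avg} is
negligible. Taking $\phi=\sigma_p$ and $\psi=\sigma_q$ shows that
$\hat\Sigma^{(l+1)}-\Sigma^{(l+1)}$ is negligible, which completes the induction.
\end{proof}

\subsection{The kernel recursion}

\begin{lemma}[Gaussian quadratic forms]
\label{lem:quad}
If $w_1,w_2,\dots$ are independent standard Gaussian vectors and $A$ is a
deterministic square matrix, then
$\E[(w_i^\T Aw_j-\delta_{ij}\tr A)^4]^{1/4}\le3\|A\|_F$.
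\end{lemma}

\begin{proof}
The variable has the form $\xi^\T M\xi-\tr M$ with $M$ symmetric and
$\|M\|_F\le\|A\|_F$. Here $\xi=w_i$ if $i=j$, and $\xi=(w_i,w_j)$ otherwise. It
has the law of $\sum_k\mu_k(\xi_k^2-1)$, where the $\mu_k$ are the eigenvalues
of $M$. Its fourth moment is thus
$60\sum_k\mu_k^4+12\sum_{k\ne k'}\mu_k^2\mu_{k'}^2\le60\|M\|_F^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Put
\[
E^{(l)}\coloneqq\hat I^{(l)}-I^{(l)}\Id,\qquad
\varepsilon_l\coloneqq\max_{1\le i,j\le n_l}\bigl\|E^{(l)}_{ij}\bigr\|_{4|l-1}.
\]
We show by induction that $\varepsilon_l$ is negligible. By \eqref{eq:markov},
the case $l=L$ is the theorem.

\medskip\noindent
$\boldsymbol{l=1.}$ Here $E^{(1)}=0$.

\medskip\noindent
$\boldsymbol{l\to l+1.}$ Write $D_p=D_p^{(l)}$ and $A=D_1\hat I^{(l)}D_2$. The
matrices $A$ and $\hat\Sigma^{(l+1)}$ are $\F_l$-measurable, and the rows $w_i$
of $W^{(l+1)}$ are independent of $\F_l$. By \eqref{eq:rec},
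\[
\hat I^{(l+1)}_{ij}
=\delta_{ij}\hat\Sigma^{(l+1)}_{12}+\frac{\sigma_w^2}{n_l}\,w_i^\T Aw_j .
\]
Lemma~\ref{lem:quad}, applied given $\F_l$, yields
\begin{equation}
\label{eq:step}
\varepsilon_{l+1}\le
\Bigl|\hat\Sigma^{(l+1)}_{12}+\frac{\sigma_w^2}{n_l}\tr A-I^{(l+1)}\Bigr|
+\frac{3\sigma_w^2}{n_l}\|A\|_F .
\end{equation}
Split $A=I^{(l)}D_1D_2+G$, where
$G_{kk'}=\tilde\sigma_1(h^{(l)}_{1,k})\,\tilde\sigma_2(h^{(l)}_{2,k'})\,E^{(l)}_{kk'}$.
H\"older's inequality and \eqref{eq:kappa} give
$\|G_{kk'}\|_{2|l-1}\le\kappa_l\varepsilon_l$ for all $k,k'$. We sum over the
entries of $G$ and, using \eqref{eq:kappa} again, over those of the diagonal
matrix $D_1D_2$:
\[
\Bigl\|\frac{\tr G}{n_l}\Bigr\|_{2|l-1}\le\kappa_l\varepsilon_l,\qquad
\Bigl\|\frac{\|G\|_F}{n_l}\Bigr\|_{2|l-1}\le\kappa_l\varepsilon_l,\qquad
\Bigl\|\frac{\|D_1D_2\|_F}{n_l}\Bigr\|_{2|l-1}\le\frac{\kappa_l}{\sqrt{n_l}} .
\]
By the induction hypothesis and \eqref{eq:markov}, these three quotients are
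negligible. Up to negligible terms, the right-hand side of \eqref{eq:step} is
therefore
\[
\Bigl|\hat\Sigma^{(l+1)}_{12}
+I^{(l)}\frac{\sigma_w^2}{n_l}\sum_{k=1}^{n_l}
\tilde\sigma_1(h^{(l)}_{1,k})\,\tilde\sigma_2(h^{(l)}_{2,k})-I^{(l+1)}\Bigr| .
\]
This is negligible by Lemma~\ref{lem:avg} and \eqref{eq:limit}.
\end{proof}

\section{Convergence during training}
\label{app:train}

\subsection{Stability of the kernel near initialization}

We use the following standard fact: an $a\times b$ matrix $W$ with independent
$\Normal(0,1)$ entries satisfies $\E\|W\|\le\sqrt a+\sqrt b$
\cite[Theorem~5.32]{vershynin}.

\begin{lemma}
\label{lem:ball}
Let $\sigma_1,\sigma_2,\tilde\sigma_1,\tilde\sigma_2$ be Lipschitz, let
$\tilde\sigma_1,\tilde\sigma_2$ be bounded, and let the widths be comparable.
Then, for every fixed $r>0$,
\[
\sup_{\|\theta-\theta_0\|_2\le r}
\bigl\|\hat I^{(L)}(\theta)-\hat I^{(L)}(\theta_0)\bigr\|_F=\OP(n^{-1/2}).
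\]
\end{lemma}

\begin{proof}
Write $\Delta X=X(\theta)-X(\theta_0)$. All $\OP$ bounds in this proof hold for
the supremum over the ball.

\medskip\noindent
\textbf{The factors.} For $l\ge2$, we have
$\|\Delta V^{(l)}\|\le\sigma_wr/\sqrt n$, and $\|V^{(l)}\|=\OP(1)$ by the fact
above. For $l<L$, Lemma~\ref{lem:avg} gives
$\|\sigma_p(h_p^{(l)}(\theta_0))\|_2=\OP(\sqrt n)$. Starting from
$\|\Delta h_p^{(1)}\|_2=O(1)$, the identity
\[
\Delta h_p^{(l+1)}=V^{(l+1)}(\theta)\,\Delta\bigl[\sigma_p(h_p^{(l)})\bigr]
+\Delta V^{(l+1)}\,\sigma_p\bigl(h_p^{(l)}(\theta_0)\bigr)
+\sigma_b\,\Delta b^{(l+1)}
\]
shows inductively that $\|\Delta h_p^{(l)}\|_2=\OP(1)$. As the four functions
are Lipschitz, it follows that
\begin{equation}
\label{eq:factors}
\Delta\hat\Sigma^{(l)}_{12}=\OP(n^{-1/2}),\qquad
\|\Delta D_p^{(l)}\|_F=\OP(1).
\end{equation}

\medskip\noindent
\textbf{The product.} Iterating \eqref{eq:rec} gives
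\[
\hat I^{(L)}=\hat\Sigma^{(L)}_{12}\,\Id+\sum_{l=1}^{L-1}\hat\Sigma^{(l)}_{12}\,
\bigl(V^{(L)}D_1^{(L-1)}\cdots V^{(l+1)}D_1^{(l)}\bigr)
\bigl(V^{(L)}D_2^{(L-1)}\cdots V^{(l+1)}D_2^{(l)}\bigr)^\T .
\]
Every factor has operator norm $\OP(1)$. We can thus reset all factors
$\hat\Sigma_{12}$ and $V$ to their initial values at a cost of $\OP(n^{-1/2})$.
Next, substitute $D=D(\theta_0)+\Delta D$ for every diagonal factor and multiply
out. The number of terms depends only on $L$, and those without a factor
$\Delta D$ add up to $\hat I^{(L)}(\theta_0)$.

In any other term, single out the first and the last factor $\Delta D$, which
may coincide. Up to a scalar of size $\OP(1)$, the $(i,j)$ entry of the term is
\[
u^\T\Lambda v\qquad\text{or}\qquad u^\T\Lambda H\Lambda'v .
\]
Here $\Lambda,\Lambda'$ are diagonal with Frobenius norm $\OP(1)$ by
\eqref{eq:factors}, we have $\|H\|=\OP(1)$, and $u,v$ depend only on $\theta_0$.
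H\"older's inequality and $\|\Lambda u\|_2\le\|\Lambda\|_F\|u\|_\infty
\le\|\Lambda\|_F\|u\|_4$ give
\[
|u^\T\Lambda v|\le\|\Lambda\|_F\,\|u\|_4\|v\|_4,\qquad
|u^\T\Lambda H\Lambda'v|\le\|\Lambda\|_F\|H\|\|\Lambda'\|_F\,\|u\|_4\|v\|_4 .
\]
It remains to show that $\|u\|_4$ and $\|v\|_4$ are $\OP(n^{-1/4})$.

\medskip\noindent
\textbf{The outer vectors.} The matrix $V^{(L)}$ occurs only at the two ends of
each product. Hence $u=MV^{(L)}(\theta_0)^\T e_i$, where $e_i$ is the $i$-th unit
vector and $M$ is an $\F_{L-1}$-measurable matrix with $\|M\|=\OP(1)$. Given
$\F_{L-1}$, each of the $O(n)$ coordinates of $u$ is a centered Gaussian with
variance at most $\sigma_w^2\|M\|^2/n$. Thus
\[
\E\bigl[\|u\|_4^4\mid\F_{L-1}\bigr]
\le O(n)\cdot\frac{3\sigma_w^4\|M\|^4}{n^2}=\OP(n^{-1}),
\]
and \eqref{eq:markov} gives $\|u\|_4=\OP(n^{-1/4})$. The same argument applies
to $v$.
\end{proof}

\subsection{The surrogate gradient flow}

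\begin{proof}[Proof of Theorem~\ref{thm:train}]
Apply Theorem~\ref{thm:init}(ii) and Lemma~\ref{lem:ball} to each pair of
training inputs, with $\sigma_1=\sigma_2=\sigma$ and
$(\tilde\sigma_1,\tilde\sigma_2)=(\dot\sigma,\tilde\sigma)$. For every fixed $r$,
this gives
\begin{equation}
\label{eq:uniform}
\sup_{\|\theta-\theta_0\|_2\le r}
\bigl\|\hat I(\X,\X;\theta)-I(\X,\X)\otimes\Id_{n_L}\bigr\|_F=\OP(n^{-1/2}).
\end{equation}
With $(\tilde\sigma_1,\tilde\sigma_2)=(\tilde\sigma,\tilde\sigma)$, the same
results show that $\|\tilde J\|_F^2=\tr(\tilde J\tilde J^\T)$ converges in
probability, uniformly on the ball, to a constant $\tau\ge0$ that does not depend
on $r$. Put $K=\sqrt{\tau+2}$.

The initial outputs are conditionally centered Gaussians, with variances
$\OP(1)$ by Lemma~\ref{lem:avg}. We can thus choose $R_0>0$ with
$\Prob(\|g(\theta_0)\|_2>R_0)\le\delta/2$ for large $n$. Now fix
$r=3KR_0/\lmin$. There are $C>0$ and $N$ such that for $n\ge N$, with probability
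at least $1-\delta$, we have $\|g(\theta_0)\|_2\le R_0$ and
\begin{equation}
\label{eq:event}
\|\tilde J(\theta)\|_F\le K,\qquad
\bigl\|\hat I(\X,\X;\theta)-I(\X,\X)\otimes\Id_{n_L}\bigr\|_F
\le\frac C{\sqrt n}\le\frac{\lmin}2
\end{equation}
whenever $\|\theta-\theta_0\|_2\le r$. We work on this event.

The vector field in \eqref{eq:flow} is locally Lipschitz, so there is a unique
maximal solution. As long as it stays in the ball, \eqref{eq:event} and the
definition of $\lmin$ give
\[
\frac{\mathrm d}{\mathrm dt}\|g(\theta_t)\|_2^2
=-2\eta\,g(\theta_t)^\T\hat I(\X,\X;\theta_t)\,g(\theta_t)
\le-\eta\lmin\|g(\theta_t)\|_2^2 .
\]
Hence $\|g(\theta_t)\|_2\le R_0e^{-\eta\lmin t/2}$, and
\[
\|\theta_t-\theta_0\|_2\le\eta K\int_0^t\|g(\theta_s)\|_2\,\mathrm ds
\le\frac{2KR_0}{\lmin}<r .
\]
The solution therefore never reaches the boundary of the ball. It exists for all
$t\ge0$, and \eqref{eq:event} holds along it. The theorem follows with
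$R=\max\{R_0,\,C\lmin/(6K^3)\}$.
\end{proof}

\begin{remark}[Why we do not estimate the Jacobian]
\label{rem:jacobian}
Lemma~E.6 of \cite{eilers} asserts that, with high probability, the
quasi-Jacobian is $K/\sqrt n$-Lipschitz on balls of fixed radius around
$\theta_0$. No $K$ independent of $n$ has this property in general. Take $L=2$,
$n_0=n_2=1$, the single input $x=1$, $\sigma_w=1$, $\sigma_b=0$, $\sigma=\sin$
and $\tilde\sigma=\cos$. Then $I^{(2)}=1$, so the hypotheses of
Theorem~\ref{thm:train} hold. The entry of $J^{(2)}$ belonging to $W^{(1)}_k$ is
$n^{-1/2}W^{(2)}_k\cos W^{(1)}_k$. One of the shifts of $W^{(1)}_k$ by $\pm\pi/2$
changes the cosine by $|\cos W^{(1)}_k|+|\sin W^{(1)}_k|\ge1$. On the ball of
radius $2$, the Lipschitz constant is therefore at least
$\frac2\pi n^{-1/2}\max_k|W^{(2)}_k|$, which is of order $\sqrt{(\log n)/n}$.
By Lemma~\ref{lem:ball}, this logarithm does not appear in the kernel.
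\end{remark}

\end{document}
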